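\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\items}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hMMS}{\widehat{MMS}}
\newcommand{\hTPS}{\widehat{TPS}}

\title{Optimal Share Domination for Arbitrary Entitlements\\ and Additive Goods in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the division of $m$ indivisible goods among $n$ agents with additive valuations and arbitrary entitlements. Babaioff and Feige proved that some allocation gives each agent half of the value promised to her by any feasible share, and that no larger fraction is possible. Their algorithm attains the fraction $\frac12-\eps$, in time exponential in $1/\eps$.

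We attain the optimal fraction $\frac12$ in polynomial time. Moreover, we do so with a feasible share that is polynomial time computable and \emph{self-maximizing}, so that no agent can improve her guarantee by misreporting her valuation. If only the fraction $\frac12$ is required, then $O(nm\log m+m^2)$ arithmetic operations suffice.

Babaioff and Feige proposed to close the gap by finding a polynomial time strategy in their bidding game that secures half of the total value whenever the entitlement exceeds $\frac12$. We show that, for inputs written in binary, there is no such strategy unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

Agents who own a collection of indivisible goods in unequal proportions may disagree about what each of them deserves. Babaioff and Feige~\cite{BF24} showed that for additive valuations there is always a compromise. Every agent may name her favorite feasible share, and a single allocation gives each agent half of the value that she named. In this paper we show how to find such an allocation efficiently, and how to offer the guarantee in a form that gives agents no reason to misreport in order to raise it.

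\subsection{Background}

There is a set $\items$ of $m$ goods, and there are $n$ agents. Agent $i$ has an additive valuation $v_i$ with non-negative item values, and an entitlement $b_i>0$, where $\sum_i b_i=1$. A \emph{share} is a function $s(v,b)$ that is non-decreasing in $b$. An allocation $(S_1,\ldots,S_n)$ is \emph{acceptable} for $s$ if $v_i(S_i)\ge s(v_i,b_i)$ for all $i$, and $s$ is \emph{feasible} if every instance has an acceptable allocation. A share is \emph{$\rho$-dominating} if it is pointwise at least $\rho$ times every feasible share.

Domination is governed by two benchmarks. Write $\hMMS(v,b)$ and $\hTPS(v,b)$ for the maximin share and the truncated proportional share of $v$ when there are $\lfloor 1/b\rfloor$ agents of equal entitlement (see Section~\ref{sec:model}). No feasible share exceeds $\hMMS$, and $\hMMS\le\hTPS$. The main theorem of~\cite{BF24} says that $\frac12\hTPS$ is feasible, and that no feasible share is $\rho$-dominating for $\rho>\frac12$.

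That theorem leaves two gaps. The first is computational. The algorithm of~\cite{BF24} gives $(\frac12-\eps)\hTPS$, in time $2^{O(1/\eps)}$ times a polynomial. The existence proof uses a bidding game, in which an agent who holds more than half of the money has to win half of the value. Whether she can do so in polynomial time is left open in~\cite[Section 1.3.7]{BF24}.

The second gap concerns incentives. A share is \emph{self-maximizing}~\cite{BF22} if an agent cannot raise the true value of her worst acceptable bundle by reporting a false valuation. It is \emph{nice} if in addition it does not depend on the names of the items. The share $\frac12\hTPS$ is not nice. With entitlement $\frac12$ and item values $(3,2,2,2,2)$, the first item alone is acceptable. If the agent reports $(1,1,1,1,1)$ instead, then every acceptable bundle has at least two items, and true value at least~$4$.

\subsection{Our Results}

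Our main result closes both gaps with one share, which we call the \emph{Grid Bidding Share} (GBS).

\begin{theorem}\label{thm:main}
For additive valuations over goods and arbitrary entitlements, the share $GBS$ of Definition~\ref{def:GBS} is feasible and has the following properties.
\begin{enumerate}
\item It is $\frac12$-dominating. More precisely, for all $v$ and $b$,
\[
GBS(v,b)\ \ge\ \max\Big\{\tfrac12\hTPS(v,b),\ \ b\cdot v(\items)-\max_{e\in\items}v(e)\Big\}.
\]
\item It is nice.
\item Its value, and an acceptable allocation, can be computed in polynomial time. The number of arithmetic operations is bounded by a polynomial in $n$ and $m$.
\end{enumerate}
\end{theorem}

By~\cite{BF24}, the ratio $\frac12$ cannot be improved even with unlimited computation and no incentive requirement. Thus, neither requirement costs anything in the ratio. The second term of the maximum is relevant when items are small, and it can be close to twice the first term.

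The polynomial in Theorem~\ref{thm:main} has high degree. For the share $\frac12\hTPS$ itself we give a different and much faster algorithm.

\begin{theorem}\label{thm:fast}
For additive valuations over goods and arbitrary entitlements, an allocation that gives every agent $i$ value at least $\frac12\hTPS(v_i,b_i)$ can be computed with $O(nm\log m+m^2)$ arithmetic operations and comparisons, on numbers of polynomial length.
\end{theorem}

Both algorithms depart from the rules of the bidding game. Our last result shows that some departure is needed.

\begin{theorem}\label{thm:hard}
Fix an integer $k\ge1$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial time strategy in the bidding game guarantees $\frac12\hMMS(v,b)$ for every additive $v$ with non-negative integer values and every rational $b\in(\frac1{k+1},\frac1k]$, where $v$ and $b$ are written in binary.
\end{theorem}

For $k=1$ the guarantee in question is $\frac12v(\items)$, so Theorem~\ref{thm:hard} answers the question of~\cite{BF24} in the negative. The reduction uses entitlements that are exponentially close to $\frac1{k+1}$.

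\subsection{Overview of Our Techniques}

Each target value in the bidding game has a \emph{threshold}, the fraction of the money above which an agent can secure it. Thresholds obey a simple recurrence, which can be approximated on a grid of polynomial size. This would give an algorithm if the thresholds of the agents summed to noticeably less than~$1$. However, the threshold of $\frac12\hTPS$ may equal $\frac1{k_i+1}$, where $k_i=\lfloor1/b_i\rfloor$, and we only know that $\sum_i\frac1{k_i+1}<1$. The difference may be too small to absorb the rounding errors.

We show that enough slack is available after the first item is allocated. A short new analysis of the game (Section~\ref{sec:game}) proves that an agent with $k_i\ge3$ either has money to spare, or can open by bidding exactly $\frac1{k_i+1}$ or $\frac1{2(k_i+1)}$. Suppose that nobody has money to spare. If these opening bids are all equal, then $\sum_i\frac1{k_i+1}$ has a small denominator, and so it is noticeably below~$1$. If two of them differ, then the lower bidder sees the first item sold for more than she required. In the bidding game only she would benefit from this, but a central algorithm can spend the gain on the rounding errors of all agents. The share is the best value that an agent can secure on the grid with one of these openings (Section~\ref{sec:share}).

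The fast algorithm (Section~\ref{sec:fast}) runs the bidding game until some agent holds a majority of the money and needs at most half of the remaining value. It then removes her and duplicates all other agents. This produces two disjoint ways to satisfy the others, and she chooses which one is used.

For Theorem~\ref{thm:hard} we show that when the entitlement is barely above $\frac12$, any safe first bid reveals a threshold with very high precision. Two such thresholds decide an instance of \textsc{Partition} (Section~\ref{sec:hard}).

\subsection{Related Work}

The maximin share is due to Budish~\cite{Bud11}. The truncated proportional share, the AnyPrice share (APS) and the use of the bidding game for share guarantees are due to Babaioff, Ezra and Feige~\cite{BEF22,BEF24}, who obtain $\frac35$ of the APS for additive valuations. Later work on the APS treats submodular valuations~\cite{BUF23}, XOS valuations~\cite{FR26} and small entitlements~\cite{EG26}. A fixed fraction below $1$ of the APS does not imply $\frac12$-domination: with many identical items and entitlement just above $\frac12$, the APS itself is only about half of $\hMMS$.

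Self-maximizing shares were introduced in~\cite{BF22} for equal entitlements. That paper gives a feasible, self-maximizing, polynomial time computable share that is $\frac{2n}{3n-1}$-dominating in that setting. It also shows that every feasible share is dominated by a feasible self-maximizing one, by a transformation that is not efficient. Our proof of self-maximization follows its approach to shares defined by picking orders.

The closest work is~\cite{BF24}, whose ratio $\frac12-\eps$ is, to our knowledge, the best previous one for polynomial time algorithms. From that paper we take the threshold recurrence, its symmetry, and the first two cases of the strategy in Section~\ref{sec:strategy}. Our third case rescales the familiar strategy of bidding one's value, and replaces their separate and much longer treatment of entitlements in $(\frac13,\frac12]$. They also prove that \emph{optimal} play is NP-hard, which does not rule out an efficient strategy for the weaker target of Theorem~\ref{thm:hard}.

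Thresholds for games in which the winning bid is paid to the bank go back to the \emph{poorman games} of Lazarus et al.~\cite{LLPSU99}. Discretization of two-player bidding games on acyclic graphs is studied in~\cite{AIT20,AMSTZ23}. What is new here is an argument that, for the targets that we need, discretization causes no loss.

\section{Model and Preliminaries}\label{sec:model}

All valuations below are additive with non-negative item values. In statements about running time, values and entitlements are rational numbers written in binary.

\subsection{Shares}

Let $k=\lfloor1/b\rfloor$, so that $\frac1{k+1}<b\le\frac1k$. Then $\hMMS(v,b)$ is the largest $z$ for which $\items$ can be partitioned into $k$ bundles of value at least $z$, and
\[
\hTPS(v,b)=\max\Big\{z\ge0:\ \sum_{e\in\items}\min\{v(e),z\}\ge kz\Big\}.
\]
The following is the only result on shares that we use without proof.

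\begin{proposition}[\cite{BF24}]\label{prop:BF}
Every feasible share $s$ satisfies $s\le\hMMS\le\hTPS$. For $\rho>\frac12$, no feasible share is $\rho$-dominating.
\end{proposition}

\begin{definition}[\cite{BF22,BF24}]
A share $s$ is \emph{self-maximizing} if for every entitlement $b$ and all valuations $v,v'$ on $\items$,
\[
\min\{v(S):v'(S)\ge s(v',b)\}\ \le\ \min\{v(S):v(S)\ge s(v,b)\}.
\]
It is \emph{nice} if it is self-maximizing and invariant under permutations of the items.
\end{definition}

\subsection{Allocating Rounds Instead of Items}

When discussing one agent, we write $a_1\ge\cdots\ge a_m$ for her item values in sorted order. We set $a(I)=\sum_{t\in I}a_t$ and $A_t=a_t+\cdots+a_m$, with $A_{m+1}=0$. The next observation is standard~\cite{BL16}.

\begin{observation}\label{obs:pick}
Suppose that one item is removed in each of $m$ rounds, and that in each round of a set $I$ the item removed is a most valuable remaining item according to $v$. Then the items removed in these rounds have value at least $a(I)$.
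\end{observation}

Indeed, in round $t$ one of the $t$ most valuable items still remains. Hence our algorithms only need to distribute the rounds $1,\ldots,m$, and an agent who receives round $t$ is \emph{credited} with her own $a_t$. Rounds that are left over may be given to anyone.

\section{The Bidding Game}\label{sec:game}

In the bidding game each agent starts with a budget equal to her entitlement. In each of $m$ rounds the agents place bids within their remaining budgets, and a highest bidder pays her bid and picks an item. A strategy \emph{guarantees} a value if it obtains that value however the other agents divide the rest of the budget, however they play, and however ties are broken.

A \emph{position} $(t,d,x,y)$ of an agent means that round $t$ is next, that she \emph{needs} additional credit $d$, that her budget is $x$, and that the others have $y$ in total. She \emph{succeeds} once her need is at most $0$. If she bids $p$ and wins, she moves to $(t+1,d-a_t,x-p,y)$. If she loses, she moves to $(t+1,d,x,y')$ with $0\le y'\le y-p$. For use in Section~\ref{sec:fast}, we also allow $y$ to decrease at any other time.

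Credit is the right measure for the actual game. By Observation~\ref{obs:pick} the agent can always collect her credit. An opponent who always picks her most valuable remaining item holds her to at most her credit.

\subsection{Thresholds}

The material of this subsection is essentially known~\cite{LLPSU99,BF24}. We prove it in the form that we need. On the triangle $\Delta=\{(h,\ell):0\le\ell\le h\le1\}$ define
\[
F(h,\ell)=\frac{h}{1+h-\ell}.
\]
One should think of $h$ as the fraction of the money that an agent requires after losing a round, and of $\ell$ as the fraction that she requires after winning it.

\begin{lemma}\label{lem:F}
The following hold for pairs in $\Delta$.
\begin{enumerate}
\item[(a)] $\ell\le F(h,\ell)\le h$, and $F(1-\ell,1-h)=1-F(h,\ell)$.
\item[(b)] If $h\le h'+\eps$ and $\ell\le\ell'+\eps$ for some $\eps\ge0$, then $F(h,\ell)\le F(h',\ell')+\eps$.
\item[(c)] If $\sum_iF(h_i,\ell_i)<1$ and $j$ maximizes $h_j-\ell_j$, then $\ell_j+\sum_{i\ne j}h_i<1$.
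\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is a direct calculation. The partial derivatives of $F$ are $\frac{1-\ell}{(1+h-\ell)^2}$ and $\frac{h}{(1+h-\ell)^2}$. On the convex set $\Delta$ they are non-negative and sum to at most $1$, which gives (b). For (c), put $g_i=h_i-\ell_i$. Then
\begin{equation}\label{eq:step}
\ell_j+\sum_{i\ne j}h_i=\sum_iF(h_i,\ell_i)(1+g_i)-g_j,
\end{equation}
and the right hand side is less than $(1+g_j)-g_j=1$.
\end{proof}

Define the \emph{thresholds} $\tau_t(d)$ for real $d$ as follows. Let $\tau_{m+1}(d)$ be $0$ for $d\le0$ and $1$ for $d>0$. For $t\le m$ let
\[
\tau_t(d)=F\big(\tau_{t+1}(d),\ \tau_{t+1}(d-a_t)\big).
\]
By Lemma~\ref{lem:F} and backward induction, $\tau_t$ is a non-decreasing function with values in $[0,1]$, so the argument of $F$ always lies in $\Delta$. Also, $\tau_t(d)=0$ for $d\le0$.

\begin{lemma}\label{lem:threshold}
Consider a position $(t,d,x,y)$ with $x+y>0$. If $\frac{x}{x+y}>\tau_t(d)$, then the agent can force success. If $\frac{x}{x+y}<\tau_t(d)$, then a single opponent with budget $y$ can prevent it.
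\end{lemma}

\begin{proof}
We use backward induction, the case $t=m+1$ being immediate. Scale the money so that $x+y=1$. Let $h=\tau_{t+1}(d)$, $\ell=\tau_{t+1}(d-a_t)$ and $\alpha=\frac{h-\ell}{1+h-\ell}$. Then
\[
\tau_t(d)=(1-\alpha)h=\alpha+(1-\alpha)\ell,
\]
and in particular $\alpha\le\tau_t(d)\le1-\alpha$.

If $x>\tau_t(d)$, the agent bids $\alpha$. Her fraction of the money becomes at least $\frac{x}{1-\alpha}>h$ if she loses, and at least $\frac{x-\alpha}{1-\alpha}>\ell$ if she wins.

If $x<\tau_t(d)$, then $y>\alpha$, and the opponent bids $\alpha$. If he wins, her fraction becomes $\frac{x}{1-\alpha}<h$. If she wins with a bid $p\ge\alpha$, it becomes $\frac{x-p}{1-p}\le\frac{x-\alpha}{1-\alpha}<\ell$.
\end{proof}

\begin{lemma}\label{lem:dual}
For all $t$ and $d$ we have $\tau_t(d)+\tau_t(A_t-d)\le1$. Equality holds if the item values are integers and $d$ is not an integer. In particular, $A_t\ge2d$ implies $\tau_t(d)\le\frac12$.
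\end{lemma}

\begin{proof}
For $t=m+1$, at most one of $d$ and $-d$ is positive, and exactly one is if $d\ne0$. For $t\le m$, let $(h,\ell)$ and $(h',\ell')$ be the pairs that define $\tau_t(d)$ and $\tau_t(A_t-d)$. By induction $h'\le1-\ell$ and $\ell'\le1-h$, with equalities in the integer case. Now apply Lemma~\ref{lem:F}(a),(b). The last statement follows because $\tau_t$ is non-decreasing.
\end{proof}

\subsection{A Strategy with Three Cases}\label{sec:strategy}

For $d>0$ let
\[
C_t(d)=\sum_{j\ge t}\min\Big\{1,\frac{a_j}{2d}\Big\},
\]
which is non-increasing in $d$. For an integer $k\ge1$, a position $(t,d,x,y)$ with $d>0$ is \emph{$k$-safe} if $C_t(d)\ge k$ and $y<kx$. If $k=\lfloor1/b\rfloor$ and $d=\frac12\hTPS(v,b)>0$, then the initial position $(1,d,b,1-b)$ is $k$-safe.

\begin{claim}\label{claim:count}
Suppose that $0<2\delta\le c$, that $a_t\le c$, and that $A_t\ge jc+2\delta$ for an integer $j\ge0$. Then $C_t(\delta)\ge j+1$.
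\end{claim}

\begin{proof}
Let $r$ be the number of values among $a_t,\ldots,a_m$ that are at least $2\delta$. Each contributes $1$ to $C_t(\delta)$, so we may assume that $r\le j$. The other values sum to at least $(j-r)c+2\delta\ge2\delta(j-r+1)$, and so they contribute at least $j-r+1$.
\end{proof}

From a $k$-safe position with $k\ge2$ the agent plays a \emph{phase}. To describe it, renumber the remaining rounds so that $t=1$, and scale values and money so that $d=1$ and $x=1$. If $a_1<1$, then $A_1=2C_1(1)\ge2k$, so at least five rounds remain. The phase stops as soon as she succeeds.

\begin{description}
\item[Case 1: $a_1\ge1$.] She bids $1$ in round $1$, and the phase ends.
\item[Case 2: $a_1<1$ and $a_2+a_3\ge1$.] She bids $\frac12$ in rounds $1$ and $2$. If she wins exactly one of them, she bids $\frac12$ in round $3$ as well. Then the phase ends.
\item[Case 3: $a_1<1$ and $a_2+a_3<1$.] She bids $\frac23a_j$ in round $j$. If $a_1+a_2>\frac32$ and she wins round $1$, the phase ends there. Otherwise it continues until she succeeds.
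\end{description}

\begin{lemma}\label{lem:phase}
A phase that starts in a $k$-safe position with $k\ge2$ uses only affordable bids. It ends either in success or in a $k'$-safe position, where $k'\in\{k-1,2k-2,4k-2\}$ is determined by the case and by the rounds won. In Case 3 this remains true if the condition $y<kx$ is relaxed to $y<\frac{4k-2}{3}x$.
\end{lemma}

\begin{proof}
\emph{Case 1.} A win is a success. After a loss the others have less than $k-1$, and $C_2(1)\ge k-1$.

\emph{Case 2.} Any two wins give success. If she loses the first two rounds, the others have less than $k-1$, and $C_3(1)\ge k-1$. So the position is $(k-1)$-safe.

In the remaining event she has won one of the first two rounds and lost two of the first three. Her budget is $\frac12$, and the others have less than $k-1=(2k-2)\cdot\frac12$. Her need is positive and at most $\delta=1-a_2\le\frac12$. Moreover,
\[
A_4\ge2k-1-2a_2=(2k-3)+2\delta.
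\]
Claim~\ref{claim:count} with $c=1$ gives $C_4(\delta)\ge2k-2$, so the position is $(2k-2)$-safe.

\emph{Case 3.} We assume only that $y<\frac{4k-2}3$, which is weaker than $y<k$ because $k\ge2$. Note that $a_j<\frac12$ for all $j\ge3$.

Suppose first that $a_1+a_2>\frac32$ and that she wins round $1$. Her need becomes $\delta=1-a_1\in(0,\frac14)$, and her budget exceeds $\frac13$. We have
\[
A_3\ge2k-2a_1=(4k-4)\cdot\tfrac12+2\delta,
\]
so Claim~\ref{claim:count} with $c=\frac12$ gives $C_3(\delta)\ge4k-3$. As $a_2>\frac12>2\delta$, we get $C_2(\delta)\ge4k-2$. The position is therefore $(4k-2)$-safe.

Otherwise, consider a round $j$ before she has succeeded, and let $J$ consist of $j$ and the rounds that she has won in this phase. If $j\ge3$, then $a(J)<1+\frac12$. If $j\le2$, then either $|J|=1$ or $a_1+a_2\le\frac32$. In all cases $\frac23a(J)\le1$, so her bid is affordable. If she never succeeded, the rounds that she lost would be worth more than $A_1-1\ge2k-1$. The others would then have paid more than $\frac23(2k-1)>y$, which is impossible.
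\end{proof}

The first assertion of the next proposition recovers the existence theorem of~\cite{BF24}. The second is the additional structure on which our main result rests.

\begin{proposition}\label{prop:structure}
Let $d>0$ and $C_1(d)\ge k$ for an integer $k\ge1$. Then $\tau_1(d)\le\frac1{k+1}$. If $k\ge2$, then at least one of the following holds:
\begin{enumerate}
\item[(i)] $\tau_2(d)\le\frac1k$ and $\tau_2(d-a_1)=0$;
\item[(ii)] $\tau_2(d)\le\frac2{2k+1}$ and $\tau_2(d-a_1)\le\frac1{2k+1}$;
\item[(iii)] $\tau_1(d)\le\frac3{4k+1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
In a $1$-safe position the remaining value is at least twice the need, and the agent has more than half of the money. By Lemmas~\ref{lem:threshold} and~\ref{lem:dual} she can force success. Every phase uses at least one round, so by Lemma~\ref{lem:phase} and backward induction she can force success from every safe position, and from every position that arises during a phase. By Lemma~\ref{lem:threshold}, her fraction of the money in any such position is at least its threshold.

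Take $x=1$ and let $y$ tend to $k$ from below. This gives $\tau_1(d)\le\frac1{k+1}$. Now let $k\ge2$. In Case 1, losing the first round at price $1$ leaves her the fraction $\frac1y$, and $a_1\ge d$. This gives (i). In Case 2, losing the first round at price $\frac12$ leaves her the fraction $\frac{2}{2y+1}$, and winning it leaves her $\frac1{2y+1}$. This gives (ii). In Case 3 we may let $y$ tend to $\frac{4k-2}3$ instead, which gives (iii).
\end{proof}

\section{The Grid Bidding Share and the Main Result}\label{sec:share}

\subsection{Definition of the Share}

Set
\[
Q=2m+4,\qquad N=3mQ^4,\qquad \eps=\frac mN=\frac1{3Q^4},\qquad G=\Big\{0,\frac1N,\frac2N,\ldots,1\Big\}.
\]
Elements of $G$ are called \emph{labels}, and play the role of fractions of the money. A \emph{move} is a pair $(h,\ell)\in\Delta\cap G^2$. It specifies the label of an agent after losing a round and after winning it.

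For a given valuation we define by backward induction the value $U_t(z)$ of a label $z$ and the value $W_t(h,\ell)$ of a move. Put $U_t(1)=+\infty$ for all $t$; the label $1$ marks a branch that our algorithm never takes. For $z<1$ put $U_{m+1}(z)=0$, and for $t\le m$ put
\begin{align*}
W_t(h,\ell)&=\min\{U_{t+1}(h),\ a_t+U_{t+1}(\ell)\},\\
U_t(z)&=\max\{W_t(h,\ell):\ (h,\ell)\text{ is a move and }F(h,\ell)\le z\}.
\end{align*}
The move $(0,0)$ is always available. Since $\ell\le F(h,\ell)$, induction shows that $U_t(z)$ is finite for $z<1$, and that $W_t(h,\ell)$ is finite for $\ell<1$. All these values are non-negative.

\begin{definition}\label{def:GBS}
A move $(h,\ell)$ is an \emph{opening} for entitlement $b$ if it is of one of the following types.
\begin{description}
\item[Type 1.] $F(h,\ell)\le\max\{0,\ b-Q^{-3}\}$.
\item[Type 2.] $F(h,\ell)\le r+\eps$ for some $r\in\{\frac12,\frac13\}$ with $r<b$.
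\item[Type 3.] $h\le\frac cq+\eps$ and $\ell\le\frac{c-1}q+\eps$ for some integers $1\le c\le q<Q$ such that $r=\frac c{q+1}<b$.
\end{description}
The \emph{Grid Bidding Share} $GBS(v,b)$ is the maximum of $W_1(h,\ell)$ over all openings for $b$.
\end{definition}

Every opening has $\ell<1$, so $GBS$ is finite. The set of openings grows with $b$, so $GBS$ is non-decreasing in $b$. Note that an opening of type 2 or 3 may have $F(h,\ell)>b$. This is what lets the share avoid any loss from rounding, and it is the difficulty in proving feasibility.

\subsection{Domination}

\begin{lemma}\label{lem:round}
For every $d$ there is a move $(h,\ell)$ with $W_1(h,\ell)\ge d$ such that
\[
h\le\tau_2(d)+\eps,\qquad \ell\le\tau_2(d-a_1)+\eps,\qquad F(h,\ell)\le\tau_1(d)+\eps.
\]
\end{lemma}

\begin{proof}
Let $\sigma_{m+1}=\tau_{m+1}$, and let $\sigma_t(d)$ be $F(\sigma_{t+1}(d),\sigma_{t+1}(d-a_t))$ rounded up to $G$. By Lemma~\ref{lem:F}(b) and backward induction, $\sigma_t$ is non-decreasing and $\sigma_t(d)\le\tau_t(d)+\frac{m+1-t}N$.

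We claim that $U_t(\sigma_t(d))\ge d$ for all $t$ and $d$. This is clear if $t=m+1$ or $\sigma_t(d)=1$. Otherwise the move $(\sigma_{t+1}(d),\sigma_{t+1}(d-a_t))$ takes part in the maximum that defines $U_t(\sigma_t(d))$, and by induction its value is at least $d$.

Thus $(h,\ell)=(\sigma_2(d),\sigma_2(d-a_1))$ has $W_1(h,\ell)\ge d$ and satisfies the first two inequalities. The third follows from Lemma~\ref{lem:F}(b).
\end{proof}

\begin{lemma}\label{lem:dom}
$GBS(v,b)\ge\frac12\hTPS(v,b)$ and $GBS(v,b)\ge bA_1-a_1$.
\end{lemma}

\begin{proof}
To prove $GBS(v,b)\ge d$ it suffices to show that the move of Lemma~\ref{lem:round} is an opening. As $\eps\le Q^{-3}$, it is an opening of type 1 whenever
\begin{equation}\label{eq:spare}
\tau_1(d)\le b-2Q^{-3}.
\end{equation}

Let $d=\frac12\hTPS(v,b)$ and $k=\lfloor1/b\rfloor$. We may assume that $d>0$. Then $k\le C_1(d)\le m$, and we apply Proposition~\ref{prop:structure}. If $k\le2$, the move is of type 2 with $r=\frac1{k+1}<b$. Let $k\ge3$. In case (i) the move is of type 3 with $(c,q)=(1,k)$, and in case (ii) it is of type 3 with $(c,q)=(2,2k+1)$. In both cases $q<Q$ and $r=\frac1{k+1}<b$. In case (iii), inequality~\eqref{eq:spare} holds because
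\[
b-\tau_1(d)>\frac1{k+1}-\frac3{4k+1}=\frac{k-2}{(k+1)(4k+1)}\ge\frac1{4(m+1)^2}\ge2Q^{-3}.
\]

Now let $d=bA_1-a_1$, and again assume that $d>0$. Then $b>a_1/A_1\ge1/m$. Give the agent the budget $d+a_1$ and the others the budget $A_1-d$, and let her bid $a_t$ in round $t$ until she succeeds. She can afford these bids, and if she failed the others would pay more than $A_1-d$. By Lemma~\ref{lem:threshold},
\[
\tau_1(d)\le\frac{d+a_1}{A_1+a_1}=\frac{bA_1}{A_1+a_1}\le\frac{bm}{m+1}\le b-\frac1{m(m+1)},
\]
so~\eqref{eq:spare} holds here too.
\end{proof}

\subsection{Feasibility}

The key step is to show that the first round can be assigned so that the resulting labels sum to less than~$1$.

\begin{lemma}\label{lem:first}
Let $(h_i,\ell_i)$ be an opening for $b_i$, for $i=1,\ldots,n$, where $\sum_ib_i=1$. Then some agent $j$ satisfies $\ell_j+\sum_{i\ne j}h_i<1$.
\end{lemma}

\begin{proof}
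Write $F_i=F(h_i,\ell_i)$. Agents whose opening is $(0,0)$ have $F_i=0$ and are given no type. For each other agent fix a type that her opening has, together with its parameters. Such an agent has $F_i>0$, so if she is of type 1 then $F_i\le b_i-Q^{-3}$.

Let $E$ be the set of agents of types 2 and 3. Each $i\in E$ has $b_i>r_i\ge1/Q$. Hence $|E|<Q$, and $R=\sum_{i\in E}r_i<1$. Since $F(\frac cq,\frac{c-1}q)=\frac c{q+1}$, Lemma~\ref{lem:F}(b) gives $F_i\le r_i+\eps$ for every $i\in E$. Recall that $3Q\eps=Q^{-3}$. There are three possibilities.

\emph{Some agent is of type 1.} Then $\sum_iF_i\le1-Q^{-3}+Q\eps<1$, and Lemma~\ref{lem:F}(c) applies.

\emph{No agent is of type 1, and all agents of type 3 have the same $q$.} (Take $q=1$ if there are none.) Then $R$ is an integer multiple of $\frac1{6(q+1)}$. As $R<1$, we get $R\le1-\frac1{6Q}$. So $\sum_iF_i\le R+Q\eps<1$, and Lemma~\ref{lem:F}(c) applies again.

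\emph{No agent is of type 1, and two agents of type 3 have different $q$.} Let $(h_i^*,\ell_i^*)=(\frac{c_i}{q_i},\frac{c_i-1}{q_i})$ for agents of type 3, and $(h_i^*,\ell_i^*)=(h_i,\ell_i)$ for the rest. Put $F_i^*=F(h_i^*,\ell_i^*)$ and $g_i=h_i^*-\ell_i^*$. Then $\sum_iF_i^*\le1+Q\eps$.

Let $j$ maximize $g_j$, and let $u$ be an agent of type 3 with the largest $q$. Another agent of type 3 has a smaller parameter $q'$, so
\[
g_j-g_u\ge\frac1{q'}-\frac1{q_u}\ge Q^{-2},\qquad\text{and}\qquad F_u^*=r_u\ge Q^{-1}.
\]
By~\eqref{eq:step}, and because $g_j\le1$,
\begin{align*}
\ell_j^*+\sum_{i\ne j}h_i^*
&=(1+g_j)\sum_iF_i^*-g_j-\sum_iF_i^*\,(g_j-g_i)\\
&\le(1+g_j)(1+Q\eps)-g_j-Q^{-3}\ \le\ 1+2Q\eps-Q^{-3}.
\end{align*}
Returning to the actual openings adds at most $|E|\eps<Q\eps$. The total is less than $1+3Q\eps-Q^{-3}=1$.
\end{proof}

\begin{lemma}\label{lem:feasible}
$GBS$ is feasible. Its value and an acceptable allocation can be computed with a number of operations polynomial in $n$ and $m$, on numbers of polynomial length.
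\end{lemma}

\begin{proof}
Compute the tables $U^i$ and $W^i$ of every agent $i$. In round $1$, choose for each agent an opening $(h_i,\ell_i)$ that attains her share. Give the round to an agent $j$ as in Lemma~\ref{lem:first}, and set $z_j=\ell_j$ and $z_i=h_i$ for $i\ne j$.

For $t=2,\ldots,m+1$ we maintain two conditions after the first $t-1$ rounds have been assigned:
\[
\sum_iz_i<1,\qquad\text{and}\qquad(\text{credit of }i)+U^i_t(z_i)\ge GBS(v_i,b_i)\ \text{ for all }i.
\]
They hold for $t=2$, by Lemma~\ref{lem:first} and the definition of $W_1$. In round $t$, every $z_i$ is below $1$, so we can choose a move $(h_i,\ell_i)$ with $F(h_i,\ell_i)\le z_i$ and $W^i_t(h_i,\ell_i)=U^i_t(z_i)$. Give the round to an agent $j$ who maximizes $h_j-\ell_j$, and update the labels as before. Lemma~\ref{lem:F}(c) preserves the first condition, and the definition of $W_t$ preserves the second. At the end all labels are below $1$, so $U^i_{m+1}(z_i)=0$, and each agent has credit at least her share. Observation~\ref{obs:pick} turns the assignment of rounds into an acceptable allocation.

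Each agent has $O(mN^2)$ table entries, where $N=O(m^5)$. Each entry is a minimum or a maximum of polynomially many terms, and each finite entry is a sum of distinct item values. Whether a move is an opening can be tested with $O(Q^2)$ comparisons. This proves the bound on the running time.
\end{proof}

\subsection{Self-Maximization}

\begin{lemma}\label{lem:nice}
$GBS$ is nice.
\end{lemma}

\begin{proof}
The share depends on $v$ only through its sorted values, so it is invariant under permutations of the items. Fix $b$, a true valuation $v$ and a report $v'$. Mark the sorted values and the tables of $v'$ by primes. We prove two statements by backward induction on $t$.
\begin{enumerate}
\item[(1)] For every label $z<1$ there is $I\subseteq\{t,\ldots,m\}$ with $a'(I)\ge U'_t(z)$ and $a(I)\le U_t(z)$.
\item[(2)] If $t\le m$, then for every move with $\ell<1$ there is $I\subseteq\{t,\ldots,m\}$ with $a'(I)\ge W'_t(h,\ell)$ and $a(I)\le W_t(h,\ell)$.
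\end{enumerate}
For $t=m+1$ take $I=\emptyset$. To prove (2), consider a term that attains the minimum in $W_t(h,\ell)$. It is finite, so its label is below $1$. Take the set that (1) provides for this label and $t+1$, and add $t$ to it if the term is $a_t+U_{t+1}(\ell)$. The resulting set has $a(I)\le W_t(h,\ell)$. Also, $a'(I)$ is at least the corresponding term for $v'$, and hence at least $W'_t(h,\ell)$. To prove (1), apply (2) to a move that attains $U'_t(z)$. The same move is available for $v$, so $W_t(h,\ell)\le U_t(z)$.

The set of openings does not depend on the valuation. Applying (2) to an opening that attains $GBS(v',b)$ therefore gives a set $I$ with $a'(I)\ge GBS(v',b)$ and $a(I)\le GBS(v,b)$. Build a bundle $S$ in $m$ rounds. In each round of $I$, add to $S$ the best remaining item according to $v'$. In each other round, discard the best remaining item according to $v$. Applying Observation~\ref{obs:pick} to $S$ and to the discarded items,
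\[
v'(S)\ge a'(I)\ge GBS(v',b),\qquad v(S)\le a(I)\le GBS(v,b).
\]
So $S$ is acceptable under the report $v'$, and its true value is at most that of every bundle acceptable under the truthful report.
\end{proof}

Theorem~\ref{thm:main} follows from Lemmas~\ref{lem:dom}, \ref{lem:feasible} and~\ref{lem:nice}, together with Proposition~\ref{prop:BF}.

\section{A Faster Algorithm}\label{sec:fast}

The strategy of Section~\ref{sec:strategy} takes constant time per round until the agent reaches a $1$-safe position. We handle such a position by a form of cut-and-choose, in which the cut is made by two copies of all the other agents.

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Sort the values of each agent and let $k=\lfloor1/b\rfloor$. If $k>m$ then $\hTPS(v,b)=0$. Otherwise, since $\sum_t\min\{a_t,z\}=\min_{0\le j\le m}(jz+A_{j+1})$, we have
\[
\hTPS(v,b)=\min_{0\le j<k}\frac{A_{j+1}}{k-j}.
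\]
These steps take $O(nm\log m)$ operations. Agents for whom this value is $0$ are ignored.

A \emph{player} consists of a pointer to a sorted valuation, a positive need, a budget, and the state of the strategy of Section~\ref{sec:strategy}. That state is either a phase in progress, or an integer $k$ for which her position is $k$-safe. Initially there is one player for each agent $i$, with need $\frac12\hTPS(v_i,b_i)$, budget $b_i$ and integer $\lfloor1/b_i\rfloor$.

The following procedure receives a round $t$ and a list $\mathcal L$ of players. It returns disjoint subsets of $\{t,\ldots,m\}$ that meet their needs. We call it with $t=1$ and the initial list.
\begin{enumerate}
\item If $\mathcal L$ is empty, return.
\item If the state of some player $j$ is the integer $1$, call the procedure with the same $t$ and two copies of $\mathcal L\setminus\{j\}$. Let $X$ and $X'$ be the sets of rounds given to the two copies, named so that $j$ values $X$ no more than $X'$. Give the players other than $j$ their sets within $X$, and give $\{t,\ldots,m\}\setminus X$ to $j$.
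\item Otherwise, let every player who is not in a phase start one, and play round $t$ of the bidding game. Give the round to a highest bidder, and remove her if she has succeeded. Update all states as in Lemma~\ref{lem:phase}, and continue with $t+1$.
\end{enumerate}

For each player, let $y$ be the total budget of the other players on the current list. We check that Step 2 does not increase $y$ for any player. Player $j$ is in a $1$-safe position, so the total budget $Y$ of the others is less than her budget $x_j$. A player $i\ne j$ faced $x_j+Y-x_i$, and each of her copies now faces $2Y-x_i$, which is smaller. Hence every player, together with the players from which she was copied, goes through a legal sequence of positions, and Lemma~\ref{lem:phase} applies to her throughout.

In particular, a nonempty list implies $t\le m$, because a safe position has rounds remaining and a phase cannot end in failure. Immediately after Step 2 every player has a twin with the same budget, so no position is $1$-safe. Thus Step 2 is never executed twice in a row, and the procedure ends after at most $2m+1$ calls.

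Correctness follows by induction, starting from the last call. Only Step 2 needs comment. The sets $X$ and $X'$ are disjoint, so $j$ receives at least half of her remaining value $A_t$. Her need $d$ satisfies $C_t(d)\ge1$, and hence $d\le A_t/2$.

It remains to bound the lengths of the lists, which may double many times. Every call returns disjoint nonempty sets of rounds, one for each player. So every list has at most $m$ players, and each call takes $O(m)$ operations apart from its recursive call. Converting rounds to items takes $O(nm)$ operations. Finally, a need is an initial need minus a sum of item values. The budget at the start of a phase is an entitlement multiplied by at most $m$ factors, each of the form $\frac12$ or $1-\frac{2a_t}{3d}$ for such a need $d$. Hence all numbers have polynomial length.
\end{proof}

\section{An Impossibility for Polynomial Time Strategies}\label{sec:hard}

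In this section all item values are integers. We first show that thresholds detect subset sums, with a gap that polynomially many bits can resolve.

\begin{lemma}\label{lem:gap}
For an integer $T$, let $D_t(T)=\tau_t(T+\frac12)-\tau_t(T-\frac12)$. If some $I\subseteq\{t,\ldots,m\}$ has $a(I)=T$, then $D_t(T)\ge(4m+4)^{-(m+1-t)}$. Otherwise $D_t(T)=0$.
\end{lemma}

\begin{proof}
We first note that each of $\tau_t(d)$ and $1-\tau_t(d)$ is either $0$ or at least $\frac1{m+2-t}$. This holds for $t=m+1$. It is preserved by the recurrence, because $F(h,\ell)$ vanishes when $h=0$ and is at least $\frac h{1+h}$, while $1-F(h,\ell)$ vanishes when $\ell=1$ and is at least $\frac{1-\ell}{1+(1-\ell)}$.

The lemma is clear for $t=m+1$. For $t\le m$, let $(h,\ell)$ and $(h',\ell')$ be the pairs that define $\tau_t(T-\frac12)$ and $\tau_t(T+\frac12)$. Then $h'-h=D_{t+1}(T)$ and $\ell'-\ell=D_{t+1}(T-a_t)$. If both differences vanish, so does $D_t(T)$. In general,
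\[
D_t(T)=\frac{h'(1-\ell)-h(1-\ell')}{(1+h-\ell)(1+h'-\ell')}\ \ge\ \frac14\max\big\{(h'-h)(1-\ell),\ h'(\ell'-\ell)\big\}.
\]
If $h'>h$, then $\ell\le h<1$, and so $1-\ell\ge\frac1{m+1}$. If $\ell'>\ell$, then $h'\ge\ell'>0$, and so $h'\ge\frac1{m+1}$. Therefore
\[
D_t(T)\ge\frac{\max\{D_{t+1}(T),\,D_{t+1}(T-a_t)\}}{4m+4}.
\]
The lemma follows by induction, since $T$ is a subset sum of $a_t,\ldots,a_m$ exactly when $T$ or $T-a_t$ is a subset sum of $a_{t+1},\ldots,a_m$.
\end{proof}

Next, an agent with a narrow majority has almost no freedom in her first bid.

\begin{lemma}\label{lem:bid}
Suppose that $A_1$ is odd, and that the agent has entitlement $\frac12+\eta$, where $0<\eta\le\frac14$. If $p$ is the first bid of a strategy that guarantees her $d=A_1/2$, then
\[
\Big|\tau_2(d)-\frac1{2(1-p)}\Big|\le4\eta.
\]
\end{lemma}

\begin{proof}
Let $x=\frac12+\eta$. She faces a single opponent with budget $y=\frac12-\eta$ who always picks her best remaining item, so her value is at most her credit. Let $h=\tau_2(d)$. As $d+(d-a_1)=A_2$ and $d$ is not an integer, Lemma~\ref{lem:dual} gives $\tau_2(d-a_1)=1-h$. Note that $1-p\ge y\ge\frac14$.

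The opponent may let her win round $1$. By Lemma~\ref{lem:threshold} this forces $\frac{x-p}{1-p}\ge1-h$, that is, $h\ge\frac y{1-p}$. If $p\le y$, he may also win the round at price $p$, which forces $h\le\frac x{1-p}$. If $p>y$, the same inequality holds because its right hand side exceeds $1$. So $h$ lies within $\frac\eta{1-p}\le4\eta$ of $\frac1{2(1-p)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from the NP-complete problem \textsc{Partition}. The input consists of positive integers $w_1,\ldots,w_r$ with sum $2B$, and the question is whether some of them sum to the integer $B$.

Consider first $k=1$, for which $\hMMS(v,b)=v(\items)$. Let $H=2B+1$, $T=2H+B$ and $m=r+3$. Define two valuations, with item values
\[
(2H-1,\,H,\,H,\,w_1,\ldots,w_r)\qquad\text{and}\qquad(2H+1,\,H,\,H,\,w_1,\ldots,w_r).
\]
In both, the first item is the most valuable. They have the same sorted values $a_2,\ldots,a_m$, and hence the same function $\tau_2$. Half of the total value is $T-\frac12$ in the first and $T+\frac12$ in the second.

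A subset of $a_2,\ldots,a_m$ with sum $T$ must contain both copies of $H$, since $H+2B<T$. So such a subset exists exactly when the \textsc{Partition} instance is solvable. Put $\gamma=(4m+4)^{-m}$. By Lemma~\ref{lem:gap}, $D_2(T)\ge\gamma$ if it is solvable, and $D_2(T)=0$ otherwise.

Run the supposed strategy on both valuations with entitlement $\beta=\frac12+\eta$, where $\eta=\gamma/20$. This number has $O(m\log m)$ bits. By Lemma~\ref{lem:bid}, the two first bids determine $D_2(T)$ up to an error of $8\eta<\gamma/2$. This decides the instance in polynomial time.

For $k>1$, add to each of the two valuations $k-1$ items, each worth its original total value $V$. Use the entitlement $b=\frac\beta{1+(k-1)\beta}$. Then $k<1/b<k+1$, and the value of $\hMMS$ is $V$. Simulate the strategy against a single opponent who bids $b$ in each of the first $k-1$ rounds, wins any ties, and takes the added items. He can afford this because $kb<1$. The agent is left with the fraction $\frac b{1-(k-1)b}=\beta$ of the money, and must still obtain $V/2$ from the original items. Lemma~\ref{lem:bid} now applies to her next bid divided by $1-(k-1)b$, and we conclude as before.
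\end{proof}

\end{document}
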